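# Simultaneous Source Location: Congestion 2+√5 on Undirected Graphs and a PTAS on Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous Source Location asks for the fewest sources that can serve all demands of a capacitated graph at the same time. Andreev, Garrod, Golovin, Maggs, and Meyerson matched the optimal number of sources on undirected graphs after enlarging capacities by a factor of $O(\log^2 n\log\log n)$. Later tree constructions reduce this factor to $O(\log n\sqrt{\log\log n})$. We reduce it to $2+\sqrt5<4.24$ with a deterministic algorithm that computes $2n$ maximum flows. No factor below $9/5$ is possible unless $\mathbf P=\mathbf{NP}$, even on planar graphs of maximum degree three. When capacities must be respected exactly, we give a polynomial-time approximation scheme (PTAS) for directed and undirected graphs that exclude a fixed minor. The earlier ratios were logarithmic for these graphs and $k+1$ for undirected graphs of treewidth $k$. All results are for unit source costs.

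**Key Words and Phrases:** Approximation Algorithms, Source Location, Congestion, Local Search

## 1. INTRODUCTION

Consider an operator who must place servers in a network with limited bandwidth. Each node requests some amount of traffic, any server may provide it, and all requests compete for the same links. The operator wants to use few servers. Since the optimum is hard to find, she must be prepared to pay for either extra servers or extra bandwidth. We ask how much of each is needed.

Andreev et al. [2009] formalized this task as *Simultaneous Source Location* (SSL). They call an algorithm an $(\alpha,\beta)$-approximation if it uses at most $\alpha\cdot\mathsf{OPT}$ sources and at most $\beta$ times the capacity of each edge. Here $\mathsf{OPT}$ is the optimum for the original capacities, and we refer to $\beta$ as the *congestion*.

For $\beta=1$ they obtained $\alpha=\ln D+1$, where $D$ is the total demand, and showed that a logarithmic ratio is unavoidable on general graphs. For undirected graphs of treewidth $k$ they obtained $\alpha=k+1$. For $\alpha=1$ they solved the problem on trees and applied the decompositions of Räcke [2002] and Harrelson et al. [2003]. This gave $\beta=O(\log^2 n\log\log n)$ on undirected graphs with $n$ vertices. They left open whether a constant $\beta$ is possible.

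Feasibility in SSL is a cut condition, so the tree only has to approximate cuts. Räcke and Shah [2014] constructed such trees with quality $O(\log^{3/2}n\log\log n)$. Hajiaghayi [2027] recently achieved $O(\log n\log\log n)$ deterministically and $O(\log n\sqrt{\log\log n})$ with randomization. These yield the best congestion bounds for $\alpha=1$ that we know of in the literature. The best possible quality of a single tree is $\Theta(\log n)$ in the worst case [Hajiaghayi 2027], so better trees of this kind cannot give a constant. Henzinger et al. [2023] gave fast and dynamic versions of the tree approach.

The case of equal demands also arises in active learning, as *graph label selection*. Cohen-Addad et al. [2025] gave an algorithm for it that exceeds the number of vertices by a factor of $O(\log n)$, and proved constant-factor hardness. John et al. [2026] used the trees of Räcke and Shah to obtain an $\tilde O(\log^{3/2}n)$ approximation with no extra vertices.

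### 1.1 Our Contributions

Throughout the paper every source has unit cost.

Our first result is a $(1,2+\sqrt5)$-approximation for all undirected graphs (Theorem 3.1), which answers the question of Andreev et al. The algorithm ranks each vertex by the demand it could serve alone, and then discards unnecessary sources from weakest to strongest. Deleting sources in sorted order, and certifying each survivor by a violated cut, is the method of Arata et al. [2002] for the older problem in which demands are served one at a time. Our contribution is the ranking and an analysis that handles overlapping certificates.

We then show that for each fixed $\beta<9/5$, a $(1,\beta)$-approximation is **NP**-hard, even on planar graphs of maximum degree three (Theorem 3.4). Unless $\mathbf P=\mathbf{NP}$, the best achievable congestion on undirected graphs therefore lies between $1.8$ and $4.24$.

Finally, we give a $(1+\epsilon,1)$-approximation for directed and undirected graphs that exclude a fixed minor (Theorem 4.6). On these graphs it replaces both $\ln D+1$ and $k+1$ by $1+\epsilon$. The algorithm is local search, analyzed in the framework of Mustafa and Ray [2010] and Chan and Har-Peled [2012]. Cabello and Gajser [2015] and Cohen-Addad et al. [2019] applied that framework to minor-free graphs by comparing two solutions inside a minor of the input. In SSL two solutions interact along flow paths that may share vertices and edges, so no such minor is at hand. We prove a separator theorem for the flows themselves (Lemma 4.4).

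## 2. PROBLEM STATEMENT

The input is a graph $G=(V,E)$ on $n$ vertices, with nonnegative integer capacities $\mathrm{cap}(e)$ and demands $d(v)$ written in binary. An undirected edge may be used in either direction. For $X\subseteq V$, let $d(X)$ be the total demand in $X$, and let $c(X)$ be the total capacity entering $X$. In an undirected graph $c(X)$ is the capacity of the cut $(X,V\setminus X)$.

A set $S\subseteq V$ is *$\beta$-feasible* if sources at $S$ can serve all demands simultaneously once the capacities are multiplied by $\beta$. By the max-flow min-cut theorem, this holds exactly when

$$d(X)\le\beta\,c(X)\qquad\text{for all }X\subseteq V\setminus S.\tag{1}$$

One maximum flow computation tests this condition. We say *feasible* for $1$-feasible, and $\mathsf{OPT}$ is the smallest size of a feasible set.

In SSL *with restricted sources*, $S$ must lie in a given feasible set $\hat V$. Section 3.1 allows this restriction. Elsewhere $\hat V=V$.

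## 3. SIMULTANEOUS SOURCE LOCATION ON UNDIRECTED GRAPHS

### 3.1 A $(1,2+\sqrt5)$ Approximation

Define the *strength* of a vertex $v$ by

$$r(v)=\min\{c(Y)+d(Y): v\in Y\subseteq V\}.$$

If we join every vertex $u$ to a new sink by an arc of capacity $d(u)$, then $r(v)$ is the value of a minimum cut between $v$ and the sink. It is thus the largest amount of demand that $v$ can serve alone. Our algorithm appears in Figure 1.

> **Algorithm Prune-SSL**$(G,d,\hat V)$
>
> (1) Set $\beta=2+\sqrt5$ and $S=\hat V$.
>
> (2) For each $v\in\hat V$, in nondecreasing order of $r(v)$: if $S\setminus\{v\}$ is $\beta$-feasible, remove $v$ from $S$.
>
> (3) Return $S$.

Fig. 1. Pruning algorithm for undirected graphs

THEOREM 3.1. *For every undirected SSL instance, with or without restricted sources, Prune-SSL returns a $(2+\sqrt5)$-feasible set of at most $\mathsf{OPT}$ sources. It uses at most $2n$ maximum flow computations.*

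The proof compares two estimates of the demand in a region. The first is an upper bound that comes from a feasible solution.

LEMMA 3.2. *If $S^*$ is feasible, then every $X\subseteq V$ satisfies*

$$d(X)\le c(X)+\sum_{z\in S^*\cap X}r(z).$$

PROOF. For each $z\in S^*\cap X$, choose a set $Y_z$ attaining $r(z)$. The set $X'=X\setminus\bigcup_zY_z$ avoids $S^*$. Every edge leaving $X'$ either leaves $X$ or enters some $Y_z$. Hence

$$d(X')\le c(X')\le c(X)+\sum_zc(Y_z).$$

Since $d(X)\le d(X')+\sum_zd(Y_z)$, the lemma follows. □

The second estimate is a lower bound that comes from violated cuts. It refines the usual uncrossing of a family into its level sets.

LEMMA 3.3. *Let $S$ be $\beta$-feasible and let $\emptyset\ne W\subseteq S$. Suppose that each $s\in W$ has a set $Q_s$ with $Q_s\cap S=\{s\}$ and $d(Q_s)>\beta c(Q_s)$. Let $U_j$ consist of the vertices in at least $j$ of these sets, and let $P_s=Q_s\setminus U_2$. Let $p$ be the total capacity of edges joining two different sets $P_s$. Then for every $\theta\in[0,1]$,*

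$$d(U_1)+\theta\,d(U_2)>\beta\big(c(U_1)+\theta\,c(U_2)+2p\big).$$

PROOF. Write $I(v)=\{s\in W:v\in Q_s\}$. Each vertex $v$ lies in exactly $|I(v)|$ of the sets $U_j$, so $\sum_sd(Q_s)=\sum_{j\ge1}d(U_j)$.

An edge $uv$ is counted $|I(u)\triangle I(v)|$ times in $\sum_sc(Q_s)$, and $\big||I(u)|-|I(v)|\big|$ times in $\sum_jc(U_j)$. The first count is never smaller than the second. For an edge joining two different sets $P_s$, the counts are $2$ and $0$. Therefore

$$\sum_{j\ge1}d(U_j)>\beta\sum_{s\in W}c(Q_s)\ge\beta\Big(\sum_{j\ge1}c(U_j)+2p\Big).$$

A vertex of $S$ lies in at most one set $Q_s$. So for $j\ge2$ the set $U_j$ avoids $S$, and $d(U_j)\le\beta c(U_j)$ by (1). To finish, subtract this inequality for every $j\ge3$, and subtract $1-\theta$ times it for $j=2$. □

PROOF OF THEOREM 3.1. The algorithm computes at most $n$ strengths and makes at most $n$ feasibility tests. The tests can be done exactly in polynomial time, because the Edmonds–Karp algorithm only needs to add, subtract, and compare numbers $x+y\sqrt5$ with integer $x,y$. The current set is $\beta$-feasible at all times. It remains to show that the output $S$ is no larger than any feasible set $S^*\subseteq\hat V$.

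*Certificates.* Let $s\in S$, and let $S'$ be the current set when $s$ was examined. Since $s$ was kept, some set $Q_s$ disjoint from $S'\setminus\{s\}$ has $d(Q_s)>\beta c(Q_s)$. As $S'$ is $\beta$-feasible, $s\in Q_s$. Thus $Q_s\cap S=\{s\}$. All other vertices of $Q_s\cap\hat V$ were removed before $s$ was examined, so

$$r(z)\le r(s)\qquad\text{for all }z\in Q_s\cap S^*.\tag{2}$$

*A minimal violation of Hall's condition.* For $W\subseteq S$, put $N(W)=S^*\cap\bigcup_{s\in W}Q_s$. Suppose that $|S|>|S^*|$. Then we can choose an inclusion-minimal $W\subseteq S$ with $|N(W)|<|W|$. For each $s\in W$, minimality gives

$$|W|-1\le|N(W\setminus\{s\})|\le|N(W)|\le|W|-1.$$

So $N(W\setminus\{s\})=N(W)$, and this set has $|W|-1$ elements. We draw two conclusions.

First, every vertex of $N(W)$ lies in at least two of the sets $Q_s$ with $s\in W$. Second, fix any $s_0\in W$. By minimality and Hall's theorem, $W\setminus\{s_0\}$ can be matched onto $N(W)$ so that each $s$ is matched to a vertex of $Q_s$. By (2),

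$$\sum_{z\in N(W)}r(z)\le\sum_{s\in W}r(s).\tag{3}$$

*Comparing the estimates.* Define $U_j$, $P_s$, and $p$ for this $W$ as in Lemma 3.3. Let $P=U_1\setminus U_2$, which is the disjoint union of the sets $P_s$. Let

- $a$ be the capacity between $P$ and $V\setminus U_1$,
- $b$ be the capacity between $P$ and $U_2$, and
- $e$ be the capacity between $U_2$ and $V\setminus U_1$.

Then $c(U_1)=a+e$, $c(U_2)=b+e$, $c(P)=a+b$, and $\sum_sc(P_s)=a+b+2p$.

By the first conclusion, $P$ avoids $S^*$. Hence

$$d(P)\le a+b.\tag{4}$$

Since $s\in P_s$, we have $r(s)\le c(P_s)+d(P_s)$. Applying Lemma 3.2 to $U_1$ and using (3), we get

$$d(U_1)\le(a+e)+(a+b+2p)+d(P).$$

As $d(U_1)=d(P)+d(U_2)$, this says that

$$d(U_2)\le2a+b+e+2p.\tag{5}$$

Take $\theta=(\sqrt5-1)/2$. Then $\beta=3+2\theta$, and $\theta^2=1-\theta$ gives $\beta\theta=2+\theta$. By (4) and (5),

$$\begin{aligned}
d(U_1)+\theta d(U_2)&=d(P)+(1+\theta)d(U_2)\\
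&\le(3+2\theta)a+(2+\theta)b+(1+\theta)e+2(1+\theta)p\\
&\le\beta\big(a+\theta b+(1+\theta)e+2p\big)\\
&=\beta\big(c(U_1)+\theta c(U_2)+2p\big).
\end{aligned}$$

This contradicts Lemma 3.3. Therefore $|S|\le|S^*|$. □

### 3.2 Inapproximability Below Congestion 9/5

Give every edge of a cubic graph capacity one and every vertex demand three. For $1\le\beta<3/2$, the $\beta$-feasible sets are then exactly the vertex covers. A connection of this kind underlies the hardness of label selection [Cohen-Addad et al. 2025]. We widen the gap by replacing each edge with a path whose capacities decrease toward its middle.

THEOREM 3.4. *Fix $1\le\beta<9/5$. Unless $\mathbf P=\mathbf{NP}$, undirected SSL has no polynomial-time $(1,\beta)$-approximation, even on planar graphs of maximum degree three. On general graphs of maximum degree three, the same holds for $(1+\eta,\beta)$-approximation, for some $\eta>0$ depending on $\beta$.*

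PROOF. Let $F$ be a Vertex Cover instance of maximum degree three. Choose an integer $L\ge1$ so large that

$$\lambda=\frac52+\frac{3}{2(4^L+1)}\quad\text{satisfies}\quad(\beta-1)\lambda<2.$$

This is possible because $\beta-1<4/5$. Form $G$ by replacing each edge of $F$ with a path of $2L+1$ edges, whose capacities in order are

$$w_i=2^i+2^{2L-i},\qquad i=0,\dots,2L.$$

The demand of each vertex is the total capacity of its incident edges.

Every vertex cover of $G$ is feasible, since each vertex outside it can draw the full capacity of all its edges. Conversely, let $uv$ be an edge of capacity $w_i$, and put $X=\{u,v\}$. If $0<i<2L$, then

$$c(X)=w_{i-1}+w_{i+1}=\tfrac52w_i.$$

If $i\in\{0,2L\}$, then $w_i=w_0=4^L+1$ and

$$c(X)\le2w_0+w_1=\tfrac52w_0+\tfrac32.$$

In both cases $c(X)\le\lambda w_i$, and so $d(X)=c(X)+2w_i>\beta c(X)$. Every $\beta$-feasible set must therefore meet $X$. Thus the feasible sets, the $\beta$-feasible sets, and the vertex covers of $G$ coincide.

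Subdividing an edge twice raises the vertex cover number $\tau$ by exactly one. Hence $\mathsf{OPT}=\tau(F)+L|E(F)|$. The construction preserves planarity and the degree bound. Vertex Cover is **NP**-hard on planar graphs of maximum degree three [Garey and Johnson 1977], which proves the first claim.

For the second, note that $|E(F)|\le3\tau(F)$. A $(1+\eta,\beta)$-approximation would therefore estimate $\tau(F)$ within a factor of $1+(1+3L)\eta$. For small enough $\eta$ this is **NP**-hard on cubic graphs [Alimonti and Kann 2000]. □

## 4. SIMULTANEOUS SOURCE LOCATION WITH AN EXCLUDED MINOR

We now keep the capacities exact and allow $G$ to be directed. Fix a graph $H$, and assume that the underlying undirected graph of $G$ has no $H$ minor. Adjacency, components, and tree decompositions refer to this underlying graph. The algorithm is given in Figure 2. All the decompositions below are used only in its analysis.

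> **Algorithm Local-SSL**$(G,d,\ell)$
>
> (1) Set $S=V$.
>
> (2) While some feasible $S'$ has $|S'|<|S|$ and $|S\triangle S'|\le\ell$, replace $S$ by $S'$.
>
> (3) Return $S$.

Fig. 2. Local search with exact capacities

### 4.1 Defining Almost-Embeddable Graphs

We use two standard facts about a tree decomposition. Every clique lies in a bag. Also, for any nonnegative vertex weights there is a *central* bag, whose removal leaves components of at most half the total weight each.

The *torso* of a bag $B$ is obtained from $G[B]$ by making $B\cap B'$ a clique for every neighboring bag $B'$. If $C$ is a component of $G-B$, then its neighborhood $N_G(C)$ lies in one such intersection, so it is a clique of the torso.

*Definition* 4.1. A graph $J$, possibly with parallel edges, is *$h$-almost-embeddable* if deleting at most $h$ vertices, the *apices*, leaves a union $J_0\cup J_1\cup\dots\cup J_q$ with $q\le h$ and the following properties.

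(1) The graph $J_0$ is drawn without crossings on a surface of Euler genus at most $h$, avoiding the interiors of $q$ disjoint closed discs.

(2) The graphs $J_1,\dots,J_q$, the *vortices*, are vertex-disjoint. The drawing meets the boundary of the $i$th disc exactly in the vertices shared by $J_0$ and $J_i$.

(3) These shared vertices can be listed as $x_1,x_2,\dots$ in order around the disc so that $J_i$ has a path decomposition $Z_1,Z_2,\dots$ with $x_j\in Z_j$ and $|Z_j|\le h+1$.

We call a vertex of $J_0$ *plain* if it lies in no vortex.

THEOREM 4.2 ([Robertson and Seymour 2003]). *For every $H$ there is an $h$ such that every $H$-minor-free graph has a tree decomposition whose torsos are all $h$-almost-embeddable.*

We also use the fact that a graph of Euler genus at most $h$ with a dominating set of size $m$ has treewidth $O_h(\sqrt m)$ [Demaine et al. 2005]. The next lemma combines it with the usual treatment of vortices [Grohe 2003].

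LEMMA 4.3. *An $h$-almost-embeddable graph with $m$ plain vertices has treewidth $O_h(\sqrt{m+1})$. Its cliques have at most $\omega$ vertices, where $\omega\ge1$ depends only on $h$.*

PROOF. Inside each disc, add to $J_0$ the path $x_1x_2\cdots$ and a new vertex adjacent to all the $x_j$. The resulting graph is drawn on the same surface. The plain vertices and the new vertices dominate it, so it has a tree decomposition of width $O_h(\sqrt{m+1})$.

For each vortex, add $Z_j$ to every bag that originally contained $x_j$. For a vortex vertex $v$, the vertices $x_j$ with $v\in Z_j$ form a subpath of the added path. If $v$ belongs to $J_0$, it lies on this subpath. Hence the bags containing $v$ form a subtree. Now remove the new vertices and add the apices to every bag. The result is a tree decomposition of the given graph, of width $O_h(\sqrt{m+1})$.

Given a clique of size $s$, delete all plain vertices outside it. The bound just proved gives $s-1=O_h(\sqrt{s+1})$, so $s=O_h(1)$. □

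### 4.2 Separating a Flow

We represent an integral flow by a directed multigraph with one arc per unit of flow. A vertex is *balanced* if its in-degree equals its out-degree.

A *piece* is a pair $(M,T)$, where $M$ is a directed multigraph on $V$ and $T\subseteq V$ is a set of *terminals*. We require that every arc of $M$ joins two vertices adjacent in $G$, and that $M$ is balanced at every vertex outside $T$.

The next lemma splits a piece in two. The size of the separator depends on the number of terminals and not on the size of $G$ or $M$.

LEMMA 4.4. *There is a constant $\kappa\ge1$, depending only on $H$, with the following property. For every piece $(M,T)$ with $t=|T|\ge1$, there are a set $X\subseteq V$, a partition of $T\setminus X$ into $L_1,L_2$, and a partition of the arcs of $M$ into $M_1,M_2$ such that*

$$|X|\le\kappa\sqrt t,\qquad|L_1|,|L_2|\le2t/3,$$

*and $(M_1,L_1\cup X)$ and $(M_2,L_2\cup X)$ are pieces.*

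PROOF. Take the decomposition of Theorem 4.2. Choose a bag $B$ such that every component of $G-B$ contains at most $t/2$ terminals, and let $J$ be its torso. Call a component of $G-B$ *occupied* if it contains a terminal. *Mark* the vertices of $T\cap B$, and those of $N_G(C)$ for each occupied component $C$. Each $N_G(C)$ is a clique of $J$, so at most $\omega t$ vertices are marked.

We simplify $M$ by *splitting off*, which replaces two arcs $(u,v)$ and $(v,w)$ by one arc $(u,w)$. Any loop that arises is set aside. These operations preserve in-degree minus out-degree at every vertex. Each current arc represents a walk of $M$ with the same ends, and each loop represents a closed walk. Together these walks partition the arcs of $M$.

*Step 1: removing unoccupied components.* Every vertex of an unoccupied component is balanced. One such vertex at a time, pair its entering arcs with its leaving arcs, split off the pairs, and delete the vertex.

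Once a component $C$ has been removed, the surviving arcs created in this way have both ends in the clique $N_G(C)$. So after this step, every arc either joins two adjacent vertices of $J$ or is an original arc with an end in an occupied component.

*Step 2: removing unmarked plain vertices.* Form $J'$ by adding to $J$ one parallel edge for each arc with both ends in $B$, and identify that edge with the arc. The graph $J'$ is $h$-almost-embeddable with the same plain vertices as $J$. We remove the unmarked plain vertices one at a time, keeping $J'$ $h$-almost-embeddable.

Let $v$ be such a vertex. It is not a terminal, so it is balanced. Delete the edges at $v$ that are not arcs. Each arc at $v$ is either drawn on the surface or joins $v$ to an apex.

As long as $v$ has both an entering and a leaving drawn arc, some entering arc and some leaving arc are consecutive in the cyclic order around $v$. Split off this pair. Draw the new arc along the two old ones, bypassing $v$ through the angle between them. This creates no crossing.

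Eventually all drawn arcs at $v$, if any remain, have the same direction. Since $v$ is balanced, we can pair all its remaining entering arcs with leaving arcs. Each pair contains an arc incident with an apex. Splitting off the pair therefore gives an arc incident with an apex, which need not be drawn. Now delete $v$.

At the end of this step, $J'$ has at most $\omega t$ plain vertices. By Lemma 4.3 its treewidth is $O_H(\sqrt t)$. No edge of $J$ between marked vertices was deleted, so $N_G(C)$ is still a clique for every occupied $C$.

*Step 3: choosing the separator.* For each occupied $C$, add to $J'$ a vertex $v_C$ adjacent to $N_G(C)$, and call the result $\Gamma$. The new vertices are attached to cliques, so $\Gamma$ also has treewidth $O_H(\sqrt t)$.

Give $v_C$ weight $|T\cap C|$, each vertex of $T\cap B$ weight one, and all other vertices weight zero. Let $X_0$ be a central bag in a minimum-width tree decomposition of $\Gamma$. Put

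$$X=(X_0\cap B)\cup\bigcup_{v_C\in X_0}N_G(C).$$

Then $|X|\le\omega|X_0|\le\kappa\sqrt t$ for a suitable $\kappa$.

We partition the undeleted vertices of $V\setminus X$ into classes. Each component of $\Gamma-X_0$ gives one class, obtained by replacing each $v_C$ with $C$ and omitting the vertices of $X$. Each $C$ with $v_C\in X_0$ is a class by itself. Every class contains at most $t/2$ terminals, and every terminal outside $X$ lies in a class.

No current arc joins two different classes. Indeed, an arc inside $B$ is an edge of $\Gamma$. An arc between an occupied $C$ and $B$ corresponds to an edge of $\Gamma$ at $v_C$, and it has an end in $X$ if $v_C\in X_0$. An arc inside $C$ stays in one class.

Group the classes into two sets $V_1,V_2$ with at most $2t/3$ terminals each. If some class has at least $t/3$ terminals, it can serve as $V_1$. Otherwise, add classes to $V_1$ until it has at least $t/3$ terminals or no class remains. Let $L_i=T\cap V_i$.

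Let $M_1$ consist of the walks represented by arcs with an end in $V_1$. Let $M_2$ consist of all other walks, including the closed ones. Every non-closed walk of $M_i$ has both ends in $V_i\cup X$, so $M_i$ is balanced outside $V_i\cup X$. In particular, at a vertex of $V_i\setminus T$ both $M$ and $M_{3-i}$ are balanced, and therefore so is $M_i$. Thus $(M_i,L_i\cup X)$ is a piece. □

We apply this lemma recursively, following the divisions of Frederickson [1987]. Put $\gamma=50\kappa$.

LEMMA 4.5. *Let $(M,T)$ be a piece and let $\ell\ge\gamma^2$. There are pieces $(M_i,T_i)$ whose arc sets partition $M$, such that $|T_i|\le\ell$ for all $i$, $T\subseteq\bigcup_iT_i$, and*

$$\sum_i|T_i|\le\big(1+\gamma/\sqrt\ell\big)|T|.$$

PROOF. If $|T|\le\ell$, keep the given piece. Otherwise, apply Lemma 4.4 repeatedly to any piece with $t>\ell$ terminals. Each old terminal remains a terminal of at least one new piece. The new terminal counts $t_1,t_2$ satisfy

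$$t/3\le t_j\le2t/3+\kappa\sqrt t<t,\qquad t_1+t_2\le t+2\kappa\sqrt t.$$

In particular, the process ends. Define

$$\Phi(t)=\big(1+\gamma/\sqrt\ell\big)t-\gamma\sqrt{t/3}.$$

We show by induction that a piece with $t\ge\ell/3$ terminals yields final pieces whose terminal counts sum to at most $\Phi(t)$. If $t\le\ell$, this holds because $t\ge\ell/3$ implies $\Phi(t)\ge t$. If $t>\ell$, then $t_1,t_2\ge\ell/3$. Using $1+\gamma/\sqrt\ell\le2$, we have

$$\Phi(t_1)+\Phi(t_2)-\Phi(t)\le\Big(4\kappa-\gamma\big(\tfrac23-\tfrac1{\sqrt3}\big)\Big)\sqrt t\le0.$$

This completes the induction, and the lemma follows. □

### 4.3 Approximation with Exact Capacities

THEOREM 4.6. *Fix a graph $H$ and $0<\epsilon\le1$, and let $\ell=\lceil(12\gamma/\epsilon)^2\rceil$. On every directed or undirected SSL instance whose underlying graph has no $H$ minor, Local-SSL returns a feasible set of at most $(1+\epsilon)\mathsf{OPT}$ sources. It uses $n^{O_H(1/\epsilon^2)}$ maximum flow computations.*

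PROOF. The algorithm makes at most $n$ improvements, and each search for an improvement tests $n^{O(\ell)}$ sets. Let $S$ be its output and let $S^*$ be an optimal solution.

Write a flow as an antisymmetric function $g$ on ordered pairs of vertices. It respects the capacities if $g(u,v)$ is at most the capacity from $u$ to $v$ for all $u,v$. A set is feasible exactly when some such flow has net inflow $d(v)$ at every vertex $v$ outside the set. One direction is the definition of feasibility. For the other, summing the inflows over a set that contains no source gives (1). Since the data are integral, we may choose integral flows $g$ and $g^*$ of this kind for $S$ and $S^*$.

Let $M$ have $\max\{g^*(u,v)-g(u,v),0\}$ copies of each arc $(u,v)$, and let $T=S\cup S^*$. The two flows have equal net inflow at each vertex outside $T$, so $(M,T)$ is a piece. Divide it into pieces $(M_i,T_i)$ by Lemma 4.5.

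Let $I_i$ be the set of vertices of $T$ that lie in $T_i$ and in no other $T_j$. Put $B_i=T_i\setminus I_i$. A vertex of $T$ that lies in $m\ge2$ terminal sets contributes $m$ to $\sum_i|B_i|$ and $m-1$ to $\sum_i|T_i|-|T|$. A vertex outside $T$ contributes equally to both. Hence

$$\sum_i|B_i|\le2\Big(\sum_i|T_i|-|T|\Big)\le\frac{2\gamma}{\sqrt\ell}|T|\le\frac\epsilon6\big(|S|+|S^*|\big).\tag{6}$$

We claim that each set

$$S_i=(S\setminus I_i)\cup(S^*\cap I_i)\cup B_i$$

is feasible. Let $g_i$ be obtained from $g$ by sending one more unit along every arc of $M_i$. On each ordered pair, $g_i$ lies between $g$ and $g^*$, so it respects the capacities. Consider a vertex $v\notin S_i$.

- If $v\notin T_i$, then $v\notin S$ and $M_i$ is balanced at $v$. So $g_i$ has the same net inflow at $v$ as $g$, namely $d(v)$.
- If $v\in T_i$, then $v\in I_i\setminus S^*$, and every $M_j$ with $j\ne i$ is balanced at $v$. So $g_i$ has the same net inflow at $v$ as $g^*$, which is again $d(v)$.

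This proves the claim.

Since $S\triangle S_i\subseteq T_i$ and $|T_i|\le\ell$, local optimality gives $|S_i|\ge|S|$. Therefore $|S\cap I_i|\le|S^*\cap I_i|+|B_i|$. The sets $I_i$ are disjoint, and every vertex of $S$ lies in some $I_i$ or some $B_i$. Summing over $i$ and using (6), we obtain

$$|S|\le|S^*|+2\sum_i|B_i|\le|S^*|+\frac\epsilon3\big(|S|+|S^*|\big).$$

It follows that $|S|\le\frac{1+\epsilon/3}{1-\epsilon/3}|S^*|\le(1+\epsilon)\mathsf{OPT}$. □

Planar graphs exclude $K_5$, and graphs of treewidth $k$ exclude $K_{k+2}$. Theorem 4.6 therefore gives a PTAS for planar graphs and for every fixed treewidth. By Theorem 3.4, the exact problem remains **NP**-hard on planar graphs.

## 5. CONCLUSIONS

We have given two ways to avoid the logarithmic loss in SSL with unit source costs. On any undirected graph, congestion $2+\sqrt5$ is enough to match the optimal number of sources. On any directed or undirected graph that excludes a fixed minor, an $\epsilon$ fraction of extra sources is enough to respect every capacity.

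We have not determined the best congestion achievable in polynomial time with $\mathsf{OPT}$ sources. Unless $\mathbf P=\mathbf{NP}$, it lies between $9/5$ and $2+\sqrt5$. Both of our algorithmic analyses count sources, and we do not know whether the same bounds hold with arbitrary vertex costs.
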